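# Limits of preprocessing for matching response problems: quadratic and cubic bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In a matching response problem, a leader selects some of her edges so that an optimal completion by the follower uses all mandatory and no forbidden edges. His other edges are neutral. Buchheim, Duer, Ley, Merkert, and Muluk proved fixed-parameter tractability in the number $k$ of non-mandatory follower's edges for maximum-weight matchings, and in the number $k$ of neutral edges for perfect matchings. We determine how far polynomial-time preprocessing can strengthen these results, measured by the number of bits sent to an unbounded oracle. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, the optimal exponent of $k$ is 2 in the first case and 3 in the second.

The lower bounds hold on bipartite graphs and against randomized interactive protocols, hence also for kernels. The upper bounds, $O(k^2\log k)$ and (with randomization) $O(k^3\log^2k)$, hold for general graphs and arbitrary weights, and use interaction. One message suffices if the weights have at most $k$ bits and, for perfect matchings, the graph is bipartite. For the number of leader's edges, we obtain a cubic lower bound for both problems, but no matching upper bound.

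## 1 Introduction

In a partitioned-items bilevel problem, a leader chooses part of a solution and a follower completes it according to his own objective. Such problems are often hard even if the underlying problem is easy, as for assignments [9] and spanning trees [3]. A *response problem* only asks whether the leader can induce a completion that contains the mandatory items $I_1$ and avoids the forbidden items $I_0$. The follower's remaining items $I_*$ are neutral, and $I_\ell$ denotes the leader's items.

Buchheim et al. [2] classify the response problems for maximum-weight and perfect matchings. Both are NP-hard. The first is fixed-parameter tractable in $|I_0|+|I_*|$, the second in $|I_*|$, and both in $|I_\ell|$. Their algorithms enumerate exponentially many cases and solve matching problems for each. This leaves open how much of an instance can be discarded in polynomial time before any enumeration starts. The question is most delicate for the parameter $|I_*|$, which bounds neither player's graph nor the weights.

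Dell and van Melkebeek [6] measure preprocessing by the number of bits that a polynomial-time algorithm must send to an unbounded oracle. Kernels are the special case of one message. Their lower bounds assume $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$; for deterministic single messages, a recent preprint [21] works with $\mathsf{NP}\ne\mathsf{coNP}$. The results closest to ours are due to Jansen, Roy, and Włodarczyk [14], who prove tight cubic bounds for finding a clique of exactly prescribed weight. Their upper bound reduces weights modulo a prime, which does not preserve inequalities such as the follower's optimality. For unweighted graphs, matrices give short descriptions of the linkages and matchings between terminals [16, 19].

We prove a quadratic lower bound for the maximum-weight matching response problem and a cubic one for the perfect matching response problem, both assuming $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$. As in [5], the reductions arrange many instances in a table. In the cubic case, the table is stored in the weights of forbidden edges, and the follower's threat to use them forces the leader to reproduce an entry.

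We then show that both exponents are attained in the oracle model. The main work concerns perfect matchings in general graphs. There, the follower's optimal matchings for the up to $2^k$ possible responses span a space of dimension only $O(k^2)$. The oracle predicts their coordinates in this space, and polynomially many checks certify a profitable deviation from all responses in question at once.

Section 2 fixes the model and the tools. Section 3 contains the lower bounds, followed by the upper bounds. Section 4 gives an overview and the remaining questions.

## 2 Response Problems and Protocols

**Response problems.** We use the optimistic setting of [2].

> **Matching Response Problems:** RP(Max-M) and RP(Perfect-M)
>
> **Given:** A simple graph $G=(V,I_\ell\,\dot\cup\,I_f)$ on $n$ vertices, a partition $I_f=I_0\,\dot\cup\,I_1\,\dot\cup\,I_*$, and weights $d\colon I_f\to\mathbb Z$ in binary.
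>
> **Goal:** Decide whether some matching $X\subseteq I_\ell$ has an optimal response $Y$ with $I_1\subseteq Y\subseteq I_1\cup I_*$.

Let $G_f=(V,I_f)$. In RP(Max-M), an optimal response is a maximum-weight matching of $G_f\setminus V(X)$. In RP(Perfect-M), it is a minimum-weight perfect matching of this graph. The restrictions to bipartite $G$ are RP(Max-BM) and RP(Perfect-BM). Rational weights can be scaled to integers.

**Protocols.** Alice holds the instance and runs in randomized polynomial time. She exchanges self-delimiting messages with Bob, who is deterministic and computationally unbounded but does not see the instance. Finally, Bob gives an answer that must be correct with probability at least $2/3$. The *cost* is the maximum number of bits sent by Alice; Bob's messages are free. A *compression* is a protocol with a single message. It is a *kernel* if the message is an equivalent instance of the same problem.

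**Lemma 2.1.** *Let $L$ be a language and let $t=t(s)$ be polynomially bounded. If a protocol of cost $o(t)$ decides whether at least one of $t$ given strings of length $s$ belongs to $L$, then $L\in\mathsf{coNP/poly}$.*

This is due to Dell and van Melkebeek [6] for deterministic protocols and to Drucker [7] for randomized compressions. The appendix proves the form stated here.

We fix an NP-complete language $L\subseteq\{0,1\}^*$. A condition checked by a circuit of size $m$, possibly with witness inputs, can be expressed by $O(m)$ clauses of at most three literals, using auxiliary variables. In particular, "$z\in L$" for $z\in\{0,1\}^s$ takes $s^{O(1)}$ clauses.

**Sign patterns and comparisons.** The upper bounds use three known facts.

**Lemma 2.2** (Warren [20]; Pollack and Roy [18]). *Any $m$ real polynomials of degree at most $\delta\ge1$ in $a$ variables attain at most $(2\delta m)^{O(a)}$ sign vectors in $\{-,0,+\}^m$.*

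**Lemma 2.3** (Kane, Lovett, and Moran [15, Corollary 1.9]). *For an unknown $d\in\mathbb R^a$, the signs of $\langle h,d\rangle$ for all $h\in\{0,\pm1\}^a$ can be determined deterministically by $O(a^2\log a)$ adaptive queries for the sign of $\langle h',d\rangle$ with $h'\in\{0,\pm1,\pm2\}^a$.*

The third is the pigeonhole argument of [15, Section 3], in the form we need.

**Lemma 2.4.** *Every sequence $z_1,\dots,z_m\in\{0,1\}^a$ has a subsequence $q_1=z_1,q_2,\dots,q_p$ with $p=O(a\log a)$ and the following property. Every linear function $\omega$ with $\omega(q_1)\le\dots\le\omega(q_p)$ satisfies $\omega(z_i)\ge\omega(z_1)$ for all $i$.*

*Proof.* Scan the sequence, keeping $q_1=z_1$. Write $f_j=q_{j+1}-q_j$ for the vectors kept so far, and keep the next vector $z$ if and only if $z-q_1$ is not a non-negative combination of the current $f_j$. In the end, every $z_i-q_1$ is a non-negative combination of the $f_j$, which gives the property.

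Suppose that two distinct index sets give the same sum of vectors $f_j$. Then there is a relation $\sum_{j\le i}\alpha_jf_j=0$ with $\alpha_j\in\{0,\pm1\}$ and $\alpha_i=-1$. Hence $q_{i+1}-q_1=\sum_{j<i}(1+\alpha_j)f_j$, so $q_{i+1}$ would not have been kept. Thus all subset sums differ, and $2^{p-1}\le(2p)^a$. ∎

## 3 Matching Response Problems

All lower bounds are proved on bipartite graphs. Throughout, $\varepsilon>0$ is an arbitrary small constant.

### 3.1 Complete Response Setting

We begin with instances without neutral edges. Consider a bipartite graph $B$ between *agents* and *resources* in which every agent is labeled by a literal. A truth assignment is *valid for $B$* if the agents with true labels can be matched into the resources.

**Lemma 3.1.** *From $B$, one can construct in polynomial time an instance of RP(Max-BM) that is a yes-instance if and only if $B$ has a valid assignment. It has $I_f=I_0$, $d\equiv1$, and one forbidden edge per agent, and its graph has size linear in that of $B$.*

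*Proof.* The edges of $B$ belong to the leader. For each variable $x$, add vertices $c_x,c_{\bar x},p_x$ and leader's edges $p_xc_x$ and $p_xc_{\bar x}$. Join every agent with label $\lambda$ to $c_\lambda$ by a forbidden edge. The agents and the vertices $p_x$ form one side of a bipartition.

The empty response is optimal if and only if $X$ covers an endpoint of every forbidden edge. Given a valid assignment, the leader achieves this by matching the agents with true labels and covering $c_\lambda$ for every false literal $\lambda$.

Conversely, let $X$ be such an action. For each $x$, at least one of $c_x,c_{\bar x}$ is uncovered. Choose one and make its literal true. Then $X$ covers all agents with true labels, necessarily by edges of $B$. ∎

A clause with $m\le3$ literals is imposed by a separate complete bipartite component of $B$. It has $m-1$ resources and $m$ agents, labeled by the negated literals.

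**Theorem 3.2.** *Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, RP(Max-BM) has no protocol of cost $O(k^{2-\varepsilon})$ for $k=|I_0|$, even when $I_f=I_0$ and $d\equiv1$.*

*Proof.* Let $t=q^2$ strings $w_{ij}\in\{0,1\}^s$, $i,j\in[q]$, be given. Introduce variables $a_i$, $b_j$, $z_l$, and $g_{il\sigma}$ for $l\in[s]$ and $\sigma\in\{0,1\}$. Using $q\,s^{O(1)}$ clauses, require that

- exactly one $a_i$ and exactly one $b_j$ is true;
- $g_{il\sigma}$ is true if and only if $a_i$ is true and $z_l=\sigma$;
- $z\in L$.

For all $j,l$, add a resource $r_{jl}$ and an agent labeled $\bar b_j$ that is adjacent only to $r_{jl}$. For all $i,l,\sigma$, add an agent labeled $g_{il\sigma}$. It is adjacent to those $r_{jl}$ for which the $l$-th bit of $w_{ij}$ is $\sigma$.

Suppose that the clauses hold, with $a_i$ and $b_j$ true. For each $l$, the agents labeled $\bar b_{j'}$ occupy all resources $r_{j'l}$ with $j'\ne j$. The only other agent needing one of the resources with index $l$ has label $g_{ilz_l}$, and it must take $r_{jl}$. So the assignment is valid if and only if $z=w_{ij}$.

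Hence Lemma 3.1 yields a yes-instance if and only if some $w_{ij}$ belongs to $L$. It has $k\le qs^c$ for a constant $c$. For $q=s^C$ with $C\varepsilon>2c$, we get $k^{2-\varepsilon}=o(t)$, and Lemma 2.1 applies. ∎

### 3.2 Partial Response Setting

With neutral edges, the weights of a dense set of forbidden edges can store more information. Consider a loopless digraph $D$ without parallel arcs, with integer arc weights, in which some nodes are labeled by literals. An assignment is *valid for $D$* if no negative cycle remains after deleting the nodes with false labels.

**Lemma 3.3.** *From $D$ with $m$ labeled nodes, one can construct in polynomial time an instance of RP(Perfect-BM) that is a yes-instance if and only if $D$ has a valid assignment. It has $|I_*|=2m$ and $|I_\ell|=4m$. It has $O(1)$ vertices per node of $D$ and $O(1)$ edges per node and arc, and each of its weights is $0$, $-1$, or a weight of $D$.*

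*Proof.* We first extend $D$. For each variable $x$, add nodes $h_x$ and $h_{\bar x}$. For each node $u$ with label $\lambda$, add a *twin* $u'$ and arcs $h_\lambda\to u'\to h_{\bar\lambda}$ of weight $-1$. A *selection* is an induced subgraph obtained by deleting exactly one of $u,u'$ for every labeled $u$. The added part of a selection has a negative cycle if and only if it contains twins of two nodes with complementary labels.

A valid assignment gives a selection without negative cycles: keep $u$ if its label is true, and $u'$ otherwise. Conversely, given such a selection, some assignment falsifies the labels of all nodes whose twins are kept. All nodes with true labels then belong to the selection, so this assignment is valid.

Now define $G$ as follows.

- Each node $v$ becomes a *node edge* $v^-v^+$ of weight $0$. It is neutral if $v$ is labeled or a twin, and mandatory otherwise.
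- Each arc $(v,w)$ becomes a forbidden edge $v^+w^-$ of the same weight.
- Each labeled node $u$ receives two vertices $p_u^+,p_u^-$ and the leader's edges $p_u^+u^-$, $p_u^+u'^-$, $p_u^-u^+$, $p_u^-u'^+$.

The signs give a bipartition. Suppose that $X\cup Y$ is a perfect matching with $I_1\subseteq Y\subseteq I_1\cup I_*$. Since $X$ must cover $p_u^+$ and $p_u^-$, the set $Y$ contains exactly one of the node edges of $u$ and $u'$. So $Y$ consists of the node edges of a selection, and every selection arises in this way.

The $Y$-alternating cycles in $G_f\setminus V(X)$ correspond to the directed cycles of this selection. Exchanging along one changes $d(Y)$ by the weight of the directed cycle. Thus $Y$ is optimal if and only if the selection has no negative cycle. ∎

A clause is imposed by a separate directed cycle of weight $-1$. It passes through one unlabeled node and through nodes labeled by the negated literals.

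**Theorem 3.4.** *Let $0<\beta\le1$. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, RP(Perfect-BM) has no protocol of cost $O(k^{2+\beta-\varepsilon})$ for $k=|I_*|$, even when $|I_\ell|=2k$, $n=O(k)$, and $|d(e)|\le2^{k^\beta}$ for all $e\in I_f$. In particular, it then has no protocol of cost $O(k^{3-\varepsilon})$.*

*Proof.* Let $q=s^C$, where $C\ge1/\beta$ is an integer chosen below. Put $r=\lfloor q^\beta/s\rfloor$ and $m=rs$. Given $t=q^2r$ strings of length $s$, concatenate them in groups of $r$ to obtain $m$-bit numbers $w_{ij}$, $i,j\in[q]$.

Introduce variables $a_i$, $b_j$, and $z_1,\dots,z_m$, and let $z$ also denote the number $\sum_l2^{l-1}z_l$. Using $q\,s^{O(1)}$ clauses, require that some $a_i$ is true, that some $b_j$ is true, and that one of the $r$ blocks of $z$ belongs to $L$.

Add a component with unlabeled nodes $v_0,\dots,v_m$ and nodes $u_l,A_i,B_j$ labeled $z_l,a_i,b_j$, respectively. Its arcs and their weights are

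$$
v_{l-1}\xrightarrow{\,0\,}v_l,\qquad
v_{l-1}\xrightarrow{-2^{l-1}}u_l\xrightarrow{\,0\,}v_l,\qquad
v_m\xrightarrow{\,0\,}A_i\xrightarrow{\,w_{ij}\,}B_j\xrightarrow{\,0\,}v_0 .
$$

Every cycle consists of a path from $v_0$ to $v_m$ and a return through exactly one arc $(A_i,B_j)$. After deleting the nodes with false labels, the shortest such path has weight $-z$. So the component has no negative cycle if and only if $z\le w_{ij}$ whenever $a_i$ and $b_j$ are true.

Add a second copy with labels $\bar z_l$ in place of $z_l$ and weights $2^m-1-w_{ij}$ in place of $w_{ij}$. It enforces $z\ge w_{ij}$ for the same pairs. Hence a valid assignment exists if and only if some $w_{ij}$ has a block in $L$, that is, if and only if one of the $t$ strings belongs to $L$.

Lemma 3.3 gives an instance with $n=O(k)$ and $q\le k\le qs^c$, where $c$ does not depend on $C$. Its weights have absolute value at most $2^m\le2^{k^\beta}$. Since $t\ge q^{2+\beta}/(2s)$, choosing $C\varepsilon>3c+1$ gives $k^{2+\beta-\varepsilon}=o(t)$, and Lemma 2.1 applies. ∎

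**Corollary 3.5.** *Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, neither RP(Perfect-BM) nor RP(Max-BM) has a protocol of cost $O(k^{3-\varepsilon})$ for $k=|I_\ell|$.*

*Proof.* The first claim is contained in Theorem 3.4. For the second, transform an instance of RP(Perfect-BM) without changing $I_\ell$. Put $S=\sum_e|d(e)|$ and $K=n+2S+1$. Replace each weight $d(e)$ by $K-d(e)$, and attach a pendant forbidden edge of weight $1$ to every vertex.

Fix $X$. An optimal response without forbidden edges covers all original vertices outside $V(X)$, since otherwise a pendant edge could be added. It is therefore a perfect matching of minimum $d$-weight in the original graph $G_f\setminus V(X)$.

Conversely, let $Y$ be such a perfect matching, with $h$ edges. It has maximum new weight among the responses with $h$ original edges, and this weight is at least $hK-S$. Every other response has weight at most $(h-1)K+S+n<hK-S$. So the two instances are equivalent. ∎

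The clause gadgets alone turn a 3-CNF formula with $m$ clauses into instances with $O(m)$ vertices and edges. The Exponential Time Hypothesis excludes $2^{o(m)}$-time algorithms for 3-SAT [12]. Hence the single-exponential running times in [2] can be improved only in the base.

**Corollary 3.6.** *Under the Exponential Time Hypothesis, neither RP(Max-BM) with $I_f=I_0$ nor RP(Perfect-BM) can be solved in time $2^{o(|I_\ell|+|I_f|)}$ times a polynomial in the input size.*

### 3.3 Upper Bounds

For maximum-weight matchings, the graph itself can be shrunk.

**Theorem 3.7.** *For $k=|I_0|+|I_*|$, RP(Max-M) has a deterministic protocol of cost $O(k^2\log k)$. If $|d(e)|\le2^k$ for all $e\in I_f$, it has a deterministic kernel of $O(k^2)$ bits.*

*Proof.* Reject if $I_1$ is not a matching, and delete all leader's edges that meet $V(I_1)$. A mandatory edge that meets no other follower's edge is now a component. Reject if its weight is negative, and delete it otherwise. At most $2k$ mandatory edges remain, so $|I_f|\le3k$ and $T=V(I_f)$ has at most $4k$ vertices.

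The follower's problem depends only on $V(X)\cap T$, so we delete the leader's edges that miss $T$. Let $M$ be a maximum matching between $T$ and $V\setminus T$, and let $W=V(M)\setminus T$. Suppose that $S\subseteq T$ can be matched into $V\setminus T$. By the Mendelsohn–Dulmage theorem, some matching between $T$ and $V\setminus T$ covers both $S$ and $W$. It has at most $|M|=|W|$ edges, so it matches $S$ into $W$. We may therefore delete all vertices outside $T\cup W$.

At most $8k$ vertices remain. The graph and its edge types take $O(k^2)$ bits, and so do the weights if $|d(e)|\le2^k$. For arbitrary weights, Alice sends the graph and answers the queries of Lemma 2.3. Bob can then compare any two sets of follower's edges and decide the instance. ∎

We turn to perfect matchings, with $k=|I_*|$. Alice prepares the instance as follows.

1. She rejects unless $I_1$ is a minimum-weight perfect matching of $G_f[U]$, where $U=V(I_1)$. Otherwise no response containing $I_1$ is optimal.
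2. She declares all neutral edges that meet $U$ forbidden. This does not change the answer and can only decrease $k$.
3. If $k\le1$ or $n>2^k$, she solves the instance in polynomial time by the enumeration of [2]. So we may assume $\log n\le k$.
4. She sends the graph $(T,I_*)$, where $T=V(I_*)$, using $O(k\log k)$ bits.

A *candidate* is a matching $J\subseteq I_*$. Write $H_J=G_f[U\cup V(J)]$. We call $J$ *attainable* if the leader's edges contain a perfect matching of $V\setminus(U\cup V(J))$. We call it *stable* if $I_1\cup J$ is a minimum-weight perfect matching of $H_J$. The instance is a yes-instance if and only if some candidate is attainable and stable.

Attainability is handled by the matrix method of [16, 19].

**Lemma 3.8.** *From one randomized message of $O(k^2\log n)$ bits, Bob obtains a family $\mathcal A$ of attainable candidates that contains each fixed attainable candidate with probability at least $2/3$.*

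*Proof.* Let $R=V\setminus(U\cup T)$, and let $p$ be a prime between $3n$ and $6n$. Let $B$ be the Tutte matrix of the leader's graph on $R\cup T$, evaluated at random elements of $\mathbb F_p$. Let $\mathcal A$ consist of the candidates $J$ with $\det B[R\cup S]\ne0$ for $S=T\setminus V(J)$. By Tutte's theorem and the Schwartz–Zippel lemma, $\mathcal A$ has the stated properties.

Let $R'$ index a row basis of $B[R]$, and put $Z=R\setminus R'$. By skew-symmetry, $B[R']$ is nonsingular. Its Schur complement $B'$ in $B$ satisfies

$$B'[Z]=0\qquad\text{and}\qquad\det B[R\cup S]=\det B[R']\cdot\det B'[Z\cup S].$$

If $|Z|>|T|$, all these determinants vanish, and Alice reports $\mathcal A=\emptyset$. Otherwise she sends $p$ and $B'$, which has order at most $4k$. ∎

**Proposition 3.9.** *If $|d(e)|\le2^b$ for all $e\in I_f$, then RP(Perfect-BM) has a randomized compression to $O\big(k^2(b+\min\{k,\log n\})\big)$ bits, where $k=|I_*|$.*

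*Proof.* Direct every edge $e$ of $H_J$ from left to right with length $d(e)$. For $e\in I_1\cup J$, add a reverse arc of length $-d(e)$. Then $J$ is stable if and only if there is no negative closed walk, and there is none within $U$.

Every other closed walk splits into reverse arcs of $J$ and walks from a left to a right vertex of $V(J)$ with interior in $U$. For each pair of vertices of $T$, the minimum length of such a walk is independent of $J$. It is infinite or has $O(b+\log n)$ bits. Alice sends these lengths, the weights of the neutral edges, and the message of Lemma 3.8. ∎

On the instances of Theorem 3.4, this compression has size $O(k^{2+\beta})$. That theorem is therefore tight for every $\beta$.

### 3.4 General Graphs and Arbitrary Weights

The preceding proof does not extend to general graphs, where a negative alternating closed walk need not contain a negative alternating cycle. Moreover, a single weight may be too long to send. The exponent nevertheless remains 3.

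**Theorem 3.10.** *For $k=|I_*|$, RP(Perfect-M) with arbitrary weights has a randomized protocol of cost $O(k^3\log^2k)$ that never accepts a no-instance.*

After the preparation above, Alice breaks ties. She numbers the follower's edges $1,\dots,m$, puts $K=2^{m+2}$, and replaces the weight of the $i$-th edge $e$ by

$$K^2d(e)+K\big([e\in I_0]-[e\in I_1]\big)+2^i,$$

where square brackets denote truth values. The follower now minimizes the old weight first and $|Y\cap I_0|+|I_1\setminus Y|$ second, so the answer is unchanged. Distinct edge sets have distinct weights. We again call the weights $d$.

Let $F$ be the edge set of $G_f[U\cup T]$. For a candidate $J$, let $y_J\in\{0,1\}^F$ be the incidence vector of the unique minimum-weight perfect matching of $H_J$. The follower's *gain* from deviating is

$$\gamma_J=d(I_1\cup J)-\langle d,y_J\rangle\ge0 .$$

Thus $J$ is stable if and only if $\gamma_J=0$, and we have $\gamma_\emptyset=0$.

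Put $\Delta=4k^2+1$. The *profile* of an instance and a sequence $e_1,\dots,e_\Delta\in F$ consists of the bits $y_J(e_i)$ and $[\gamma_J\le\gamma_{J'}]$, for all candidates $J,J'$ and all $i\in[\Delta]$. Part (a) below reflects the principle that tropicalization does not increase dimension [1]; we give a direct proof.

**Lemma 3.11.**

*(a) The vectors $y_J$ span a space of dimension at most $\Delta$.*

*(b) For a fixed graph $(T,I_*)$, all prepared instances and all edge sequences together produce only $2^{O(k^3\log k)}$ profiles.*

*Proof.* Let $A$ be the Tutte matrix of $G_f[U\cup T]$, with a variable $x_e$ for each $e\in F$. Put

$$N=A[T]-A[T,U]\,A[U]^{-1}A[U,T],\qquad N_J=N[V(J)].$$

The Pfaffian $P_J$ of $A[U\cup V(J)]$ is a signed sum with one monomial for each perfect matching of $H_J$. The Schur determinant formula gives $\det N_J=(P_J/P_\emptyset)^2$.

We evaluate all functions and derivatives at $x_e=\theta^{d(e)}$ and let $\theta\to0^+$. Since the optimal matchings are unique,

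$$P_J=\pm\theta^{\langle d,y_J\rangle}(1+o(1)),\qquad \frac{x_e}{P_J}\frac{\partial P_J}{\partial x_e}=y_J(e)+o(1).$$

In particular, $A[U]$ is invertible and $\det N_J>0$ for small $\theta$. Define matrices $\Phi_e=x_e\,\partial N/\partial x_e$ and linear forms $\psi_J(Z)=\frac12\operatorname{tr}\big(N_J^{-1}Z[V(J)]\big)$ on $\mathbb R^{T\times T}$. With $v_J=y_J-y_\emptyset$, Jacobi's formula gives

$$\psi_J(\Phi_e)=\frac{x_e}{2}\,\frac{\partial\log\det N_J}{\partial x_e}=v_J(e)+o(1).\tag{1}$$

The matrix $(\psi_J(\Phi_e))_{J,e}$ has rank at most $|T|^2\le4k^2$, and hence so does its limit. This proves (a).

For (b), note that each $\Phi_e$ has rank at most two, because

$$\Phi_e=\begin{pmatrix}\mathrm{Id}&-A[T,U]A[U]^{-1}\end{pmatrix}\;x_e\frac{\partial A}{\partial x_e}\;\begin{pmatrix}\mathrm{Id}\\-A[U]^{-1}A[U,T]\end{pmatrix}.$$

We count the two kinds of bits separately. For each instance, we fix its own sufficiently small $\theta$.

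*Comparison bits.* Put $\xi_e=\theta^{-2d(e)}$ for $e\in I_*$. Then

$$\rho_J:=\det N_J\prod_{e\in J}\xi_e=\theta^{-2\gamma_J}(1+o(1)).$$

As the gains are integers, $\gamma_J\le\gamma_{J'}$ holds if and only if $\theta\rho_J<\rho_{J'}$. These are sign conditions on at most $4^k$ polynomials of degree $O(k)$ in the $O(k^2)$ numbers $N,\xi,\theta$. The polynomials depend only on $(T,I_*)$. By Lemma 2.2, there are $2^{O(k^3)}$ possibilities.

*Edge bits.* Take $\theta$ so small that all errors in (1) are below $1/(4\Delta)$. Write the coefficient vectors of the forms $\psi_J$ as the rows of a matrix, of rank $r<\Delta$. Choose an $r\times r$ submatrix of largest absolute determinant, with rows $J_1,\dots,J_r$. By Cramer's rule,

$$\psi_J=\sum_{j=1}^r\mu_{Jj}\,\psi_{J_j}\qquad\text{with }|\mu_{Jj}|\le1 .$$

Once the rows and columns are chosen, each $\mu_{Jj}$ is a fixed rational function of degree $k^{O(1)}$ in the entries of $N$. Applying this identity to $\Phi_e$ and using (1), we obtain

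$$\Big|v_J(e)-\sum_{j=1}^r\mu_{Jj}\,v_{J_j}(e)\Big|\le\frac14 .\tag{2}$$

We now specify the edge bits in three steps.

1. Specify the chosen rows and columns and the bits $y_\emptyset(e_i)$. There are $2^{O(k\Delta)}=2^{O(k^3)}$ possibilities.
2. Specify the numbers $v_{J_j}(e_i)\in\{0,\pm1\}$. They are determined by comparing $\psi_{J_j}(\Phi_{e_i})$ with $\pm\frac12$. Write each $\Phi_{e_i}$ as the product of a $|T|\times2$ and a $2\times|T|$ matrix, and multiply each comparison by $\det N_{J_j}$. This gives $O(k^4)$ polynomials of degree $O(k)$ in the $O(k^3)$ entries of $N$ and of the factors. By Lemma 2.2, there are $2^{O(k^3\log k)}$ possibilities.
3. Every $v_J(e_i)$ is now determined by comparing the sum in (2) with $\pm\frac12$. Taking numerators and denominators gives $2^{O(k)}$ polynomials of degree $k^{O(1)}$ in the $O(k^2)$ entries of $N$. There are $2^{O(k^3)}$ possibilities.

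Multiplying these bounds proves (b). ∎

Bob will predict the profile by majority vote, as in the halving algorithm of learning theory [11, 17]. The difficulty is that Alice cannot search exponentially many candidates for a wrong prediction. We use that being a perfect matching is described by quadratic equations, so it suffices to check a basis. Low-degree bases are used for sparsification in [13].

*Proof of Theorem 3.10.* Bob obtains $\mathcal A$ by Lemma 3.8, at cost $O(k^3)$, and rejects if it is empty. We show how he decides without error whether $\mathcal A$ contains a stable candidate.

*Probes.* Alice maintains a subspace $W\subseteq\mathbb R^F$ and *probes* $e_1,\dots,e_r\in F$ such that restriction to the probes is a bijection $W\to\mathbb R^r$. Initially $W=\{0\}$ and $r=0$. Bob knows $r$, but not the probes.

To *insert* a vector $y_J\notin W$, Alice subtracts the element of $W$ that agrees with it on the probes. She chooses $e_{r+1}$ in the support of the difference and enlarges $W$ by $y_J$. By Lemma 3.11(a), there are at most $\Delta$ insertions. The *true profile* is that of the final probe sequence, padded arbitrarily to length $\Delta$.

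*Tests.* In a test, Bob sends a set $\mathcal Q$ of $O(k^4)$ candidates. He adds predictions for all profile bits that involve only these candidates and the current probes. Alice computes $y_J$ and $\gamma_J$ for all $J\in\mathcal Q$.

If one of these vectors lies outside $W$, she inserts it and reports this. Otherwise, if a prediction is wrong, she reports the position of one such prediction. Otherwise she reports that the test is *passed*. Each reply takes polynomial time and $O(\log k)$ bits.

Bob keeps the set of all profiles that agree with the corrections received so far, and predicts each bit by majority in this set. A correction removes at least half of the set, but never the true profile. By Lemma 3.11(b), only $O(k^3\log k)$ tests are not passed. It remains to show that Bob can always choose a test whose passing settles the question.

*Choice of the test.* Write $J\preceq J'$ if Bob predicts $\gamma_J\le\gamma_{J'}$. If $\preceq$ is not a total preorder, at most three candidates witness this. Bob tests them, and the test cannot be passed.

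Otherwise, if $J\preceq\emptyset$ for some $J\in\mathcal A$, he tests $\{J,\emptyset\}$. Passing shows $\gamma_J=0$, and he accepts.

In the remaining case, define for each $J\in\mathcal A$ a vector $z_J\in\{0,1\}^{1+k+r}$. It consists of a leading $1$, the incidence vector of $J$, and the predictions for $y_J(e_1),\dots,y_J(e_r)$. Bob chooses two subsets of $\mathcal A$:

- $\mathcal Q_1$ indexes a basis among the matrices $z_Jz_J^\top$, $J\in\mathcal A$;
- $\mathcal Q_2$ is the subsequence given by Lemma 2.4 for the vectors $z_J$, sorted increasingly by $\preceq$.

He tests $\mathcal Q_1\cup\mathcal Q_2\cup\{\emptyset\}$, which has size $O(k^4)$. We claim that if this test is passed, then no member of $\mathcal A$ is stable.

For $J\in\mathcal A$, let $\hat y_J$ be the element of $W$ with the predicted probe values. It is a linear function of $z_J$. For $J\in\mathcal Q_1\cup\mathcal Q_2$, we have $\hat y_J=y_J$, since $y_J\in W$ and the predictions are correct. Consider the equations

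$$\hat y_J(e)^2=\hat y_J(e)\quad(e\in F),\qquad \sum_{e\ni v}\hat y_J(e)=[v\in U]+\sum_{e\ni v}[e\in J]\quad(v\in U\cup T).$$

Because of the leading $1$, each of them is a homogeneous linear equation in $z_Jz_J^\top$ whose coefficients do not depend on $J$. They hold on $\mathcal Q_1$, and therefore on all of $\mathcal A$. Thus every $\hat y_J$ is the incidence vector of a perfect matching of $H_J$.

Its gain $\hat\gamma_J=d(I_1\cup J)-\langle d,\hat y_J\rangle$ is also a linear function of $z_J$. On $\mathcal Q_2$ it equals $\gamma_J$, so it is non-decreasing there. It is positive for the first member $J^*$, because the test confirmed $\gamma_{J^*}>\gamma_\emptyset=0$. By Lemma 2.4, $\hat\gamma_J>0$ for all $J\in\mathcal A$. The follower can therefore improve on $I_1\cup J$ for every $J\in\mathcal A$, and Bob rejects. ∎

## 4 Conclusion

Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, the optimal exponent of oracle communication is now determined for each parameterization by follower's edges that is shown to be tractable in [2]. Table 1 summarizes the bounds.

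| Problem | Parameter $k$ | Excluded cost (bipartite graphs) | Achieved cost (general graphs, arbitrary weights) |
|---|---|---|---|
| RP(Max-M), $I_*=\emptyset$ | $\lvert I_0\rvert$ | $O(k^{2-\varepsilon})$, Thm. 3.2 | $O(k^2\log k)$, Thm. 3.7 |
| RP(Max-M) | $\lvert I_0\rvert+\lvert I_*\rvert$ | $O(k^{2-\varepsilon})$, Thm. 3.2 | $O(k^2\log k)$, Thm. 3.7 |
| RP(Perfect-M) | $\lvert I_*\rvert$ | $O(k^{3-\varepsilon})$, Thm. 3.4 | $O(k^3\log^2k)$, randomized, Thm. 3.10 |
| Both | $\lvert I_\ell\rvert$ | $O(k^{3-\varepsilon})$, Cor. 3.5 | not obtained here |

*Table 1: Protocol costs. The four rows correspond to Theorem 3.7 and Corollaries 3.8, 3.9, and 2.6 of [2]. The lower bounds assume $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$.*

Two questions remain. The first is whether the exponent 3 is optimal for $|I_\ell|$. Our protocol certifies that better matchings exist, and it does not certify that the predicted matchings are optimal. The latter appears necessary when the number of neutral edges is unbounded.

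The second is whether a single message attains the same exponents for arbitrary weights. Applying the weight reduction of Frank and Tardos [8] in Theorem 3.7 and Proposition 3.9 gives messages of size polynomial in $k$, but with larger exponents. By Theorems 3.7 and 3.10, a higher exponent in a kernel lower bound for these parameters would need an argument that fails for interactive protocols.

## A Appendix

*Proof of Lemma 2.1.* We combine Drucker's argument [7], as simplified by Dell [4], with the use of transcripts as advice from [6]. After a constant number of repetitions, the error is at most $0.01$ and the cost is still $o(t)$. Let $s$ be large, and call a string of length $s$ outside $L$ a *no-string*.

A *context* $C$ consists of a position $i\in[t]$ and a pair $(a_j,b_j)$ of no-strings for each $j\ne i$. Let $Q^C_x$ be the distribution of the transcript when position $i$ holds $x$ and every other position holds $a_j$ or $b_j$ according to an independent fair coin. For a no-string $a$ and $x\in L$, Bob's answer shows that $Q^C_a$ and $Q^C_x$ have total variation distance at least $0.98$.

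Let $Z$ be a non-empty set of no-strings. Draw $a_1,b_1,\dots,a_t,b_t$ independently and uniformly from $Z$, draw $i$ uniformly, and let $C$ be the resulting context. For fixed strings, choose the $t$ inputs from the pairs by independent fair coins. The mutual informations between the single coins and the transcript sum to at most the entropy of the transcript. This is $o(t)$, since Alice's bits determine the transcript. By Pinsker's and Jensen's inequalities, the expected distance between $Q^C_{a_i}$ and $Q^C_{b_i}$ is $o(1)$.

As $b_i$ is independent of $(C,a_i)$, there is a pair $(C,a)$ such that $Q^C_x$ has distance at most $0.01$ from $Q^C_a$ for at least half of all $x\in Z$. Call these strings *close* to $(C,a)$. Repeating with the remaining strings, we obtain at most $s+1$ pairs such that every no-string is close to one of them.

Fix one pair, omit $C$ from the notation, and draw a transcript $\tau$ from $Q_a$. The two distance bounds give

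$$\Pr\big[Q_x(\tau)<\tfrac12Q_a(\tau)\big]\le0.02\ \text{ for close }x,\qquad \Pr\big[Q_x(\tau)\ge\tfrac14Q_a(\tau)\big]\le0.08\ \text{ for }x\in L.$$

By Hoeffding's inequality and a union bound over all $x$, there is a list of $O(s)$ transcripts with two properties. For every close $x$, more than half of them satisfy $Q_x(\tau)\ge\frac12Q_a(\tau)$. For every $x\in L$, more than half satisfy $Q_x(\tau)<\frac14Q_a(\tau)$. The advice contains the pairs, their lists including Bob's messages, and the numbers $Q_a(\tau)$.

The number $Q_x(\tau)$ is the fraction of coin sequences for which Alice, given Bob's messages in $\tau$, sends her messages in $\tau$. This condition can be checked in polynomial time. The set lower bound protocol of Goldwasser and Sipser [10] is an Arthur–Merlin protocol that distinguishes whether such a fraction is at least a given threshold or below half of it. We apply it with threshold $\frac12Q_a(\tau)$. After amplification, its coins can be fixed in the advice for all $x$ of length $s$.

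A nondeterministic verifier now guesses a pair and certifies the lower bound for more than half of its transcripts. It accepts exactly the no-strings, so $L\in\mathsf{coNP/poly}$. ∎

## References

1. R. Bieri and J. R. J. Groves. The geometry of the set of characters induced by valuations. *J. Reine Angew. Math.* 347, 1984.
2. C. Buchheim, L. Duer, E. Ley, M. Merkert, and K. Muluk. Complexity of partitioned-items response problems: matchings and perfect matchings. arXiv:2607.09953, 2026.
3. C. Buchheim, D. Henke, and F. Hommelsheim. On the complexity of the bilevel minimum spanning tree problem. *Networks* 80, 2022.
4. H. Dell. AND-compression of NP-complete problems: streamlined proof and minor observations. arXiv:1405.4472, 2014.
5. H. Dell and D. Marx. Kernelization of packing problems. *SODA*, 2012.
6. H. Dell and D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *J. ACM* 61, 2014.
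7. A. Drucker. New limits to classical and quantum instance compression. *SIAM J. Comput.* 44, 2015.
8. A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 1987.
9. E. Gassner and B. Klinz. The computational complexity of bilevel assignment problems. *4OR* 7, 2009.
10. S. Goldwasser and M. Sipser. Private coins versus public coins in interactive proof systems. *STOC*, 1986.
11. T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
12. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
13. B. M. P. Jansen and A. Pieterse. Optimal sparsification for some binary CSPs using low-degree polynomials. *ACM Trans. Comput. Theory* 11, 2019.
14. B. M. P. Jansen, S. K. Roy, and M. Włodarczyk. On the hardness of compressing weights. *MFCS*, 2021.
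15. D. M. Kane, S. Lovett, and S. Moran. Near-optimal linear decision trees for k-SUM and related problems. arXiv:1705.01720, 2017.
16. S. Kratsch and M. Wahlström. Compression via matroids: a randomized polynomial kernel for odd cycle transversal. *ACM Trans. Algorithms* 10, 2014.
17. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.
18. R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris* 316, 1993.
19. M. Wahlström. Abusing the Tutte matrix: an algebraic instance compression for the K-set-cycle problem. *STACS*, 2013.
20. H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
21. Kernelization lower bounds under NP ≠ coNP. arXiv:2612.25558, 2026.
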